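\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\caH}{\mathcal{H}}
\newcommand{\caX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\finter}{\hat f_{\mathrm{inter}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\spn}{span}

\title{An elementary proof that kernel interpolation generalizes poorly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
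\maketitle

\begin{abstract}
Whether a kernel method can fit noisy labels exactly and still predict well is a basic
question about benign overfitting. Li, Zhang and Lin proved that, under polynomial
eigenvalue decay and an embedding condition, the generalization error of kernel
interpolation is $\Omega(n^{-\ep})$ with high probability for every $\ep>0$.
We give a short proof of their theorem. It estimates the cardinal functions of the
interpolant one at a time, using an orthogonal projection in Euclidean space.
There is no ridge parameter, operator concentration or covering argument, and the only
tail bound is one use of Markov's inequality. For dot-product kernels on the sphere,
the same proof gives a lower bound that does not decay with $n$.
\end{abstract}

\section{Introduction}

Large neural networks often predict well even though they fit their training labels
exactly~\cite{zhang}. Since very wide networks train like kernel methods~\cite{jacot},
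kernel interpolation has become a standard test case for this `benign overfitting'.

Let $\caH$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$.
Given samples $(x_1,y_1),\dots,(x_n,y_n)$, the estimator in question is
\begin{equation}\label{eq:interp}
  \finter=\argmin_{f\in\caH}\norm{f}_{\caH}
  \quad\text{subject to}\quad f(x_i)=y_i\quad(i=1,\dots,n).
\end{equation}

When the input dimension grows with $n$, this estimator can generalize~\cite{liang}.
In fixed dimension the results for standard kernels are negative.
Rakhlin and Zhai~\cite{rakhlin} proved inconsistency for the Laplace kernel in odd
dimensions; Buchholz~\cite{buchholz} treated a range of Sobolev kernels;
Beaglehole et al.~\cite{beaglehole} treated translation-invariant kernels on a grid;
Haas et al.~\cite{haas} and Karhadkar et al.~\cite{karhadkar} allowed estimators whose
Sobolev norm is only approximately minimal.
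Li, Zhang and Lin~\cite{li} replaced such structural hypotheses by conditions on the
Mercer expansion of $k$, and obtained the lower bound $\Omega(n^{-\ep})$ for every $\ep>0$.
Yang~\cite{yang} shortened their argument, removed their assumption that $k$ is H\"older
continuous, and extended the bound to stronger norms.
Both of these proofs compare $\finter$ with kernel ridge regression and then rely on
concentration of the empirical covariance operator.

In this paper we prove the theorem of~\cite{li} by working directly with the minimum-norm
property in~\eqref{eq:interp}. Beyond Mercer's theorem, the proof uses only the
inequalities of Cauchy--Schwarz, H\"older, Jensen and Markov.
It is given in full in Appendix~\ref{sec:proofs}.

We write $\abs{v}$ for the Euclidean norm of a vector $v$, and use $O(\cdot)$ and
$\Omega(\cdot)$ as $n\to\infty$. Samples are indexed by $i,l$ and eigenfunctions by $j$.

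\section{Preliminaries}

\subsection{Reproducing kernel Hilbert space}

The setting is that of~\cite{li}. The kernel $k$ is continuous and positive definite on a
compact set $\caX\subset\R^d$. The samples are i.i.d.\ from a distribution $\rho$ on
$\caX\times\R$ with marginal $\mu$ on $\caX$ and regression function
$f^*_\rho(x)=E(y\mid x)$. We write $L^2=L^2(\caX,\mu)$.
Restricting $k$ to the support of $\mu$ changes neither the assumptions below nor the
$L^2$ error of $\finter$ (see~\eqref{eq:cardinal}), so we take $\caX$ to be that support.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the operator
$Tf=\int k(\cdot,x)f(x)\,d\mu(x)$, with continuous $L^2$-orthonormal eigenfunctions $e_j$.
By Mercer's theorem~\cite[Theorems 4.49 and 4.51]{steinwart}, the functions
$\lambda_j^{1/2}e_j$ form an orthonormal basis of $\caH$. Thus every $f\in\caH$ has a
pointwise convergent expansion
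\begin{equation}\label{eq:mercer}
  f=\sum_j a_je_j,\qquad
  \norm{f}_{L^2}^2=\sum_j a_j^2,\qquad
  \norm{f}_{\caH}^2=\sum_j a_j^2/\lambda_j .
\end{equation}

\begin{assumption}[Eigenvalue decay]\label{assu:edr}
For some $\beta>1$ and $c_1,c_2>0$, we have
$c_1j^{-\beta}\le\lambda_j\le c_2j^{-\beta}$ for all $j\ge1$.
\end{assumption}

\subsection{The embedding index}

For $\alpha\in(0,1]$, let $[\caH]^\alpha\subseteq L^2$ consist of the sums
$\sum_j b_j\lambda_j^{\alpha/2}e_j$ with $b\in\ell^2$, normed by $\norm{b}_{\ell^2}$.
Let $M_\alpha\in(0,\infty]$ be the norm of the inclusion of $[\caH]^\alpha$ in
$L^\infty(\mu)$. The embedding index is $\alpha_0=\inf\{\alpha:M_\alpha<\infty\}$.
The spaces shrink as $\alpha$ grows, so $M_\alpha<\infty$ for all $\alpha>\alpha_0$.
For these $\alpha$,
\begin{equation}\label{eq:emb}
  \sum_j\lambda_j^\alpha e_j(x)^2\le M_\alpha^2\qquad\text{for $\mu$-a.e. }x .
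\end{equation}
This is part of~\cite[Theorem 9]{fischer}. To verify it, note that outside a single null set
$\abs{\sum_j b_j\lambda_j^{\alpha/2}e_j(x)}\le M_\alpha\norm{b}_{\ell^2}$ for all finitely
supported rational $b$, and take the supremum over $b$.

\begin{assumption}[Embedding index]\label{assu:emb}
$\alpha_0=1/\beta$.
\end{assumption}

Examples include Sobolev kernels and, under polynomial decay, periodic
translation-invariant kernels and dot-product kernels on spheres;
see~\cite[Section 2.2]{li}.

\subsection{Kernel interpolation}

Put $X=(x_1,\dots,x_n)$, $\K(x,X)=(k(x,x_1),\dots,k(x,x_n))$ and
$\K(X,X)=(k(x_i,x_l))_{i,l}$. As in~\cite{li}, the last matrix is taken to be invertible.
The solution of~\eqref{eq:interp} is then
\begin{equation}\label{eq:cardinal}
  \finter=\sum_{i=1}^n y_iu_i,\qquad
  (u_1(x),\dots,u_n(x))=\K(x,X)\K(X,X)^{-1}.
\end{equation}
The \emph{cardinal function} $u_i$ solves~\eqref{eq:interp} when the labels form the $i$th
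unit vector. In other words, it has the least $\caH$-norm among all $g\in\caH$ such that
\begin{equation}\label{eq:constraint}
  g(x_i)=1,\qquad g(x_l)=0\quad(l\ne i).
\end{equation}

\begin{remark}
If $\K(X,X)$ is singular, one may use its pseudo-inverse in~\eqref{eq:cardinal}.
Then $u_i$ is still the least-norm solution of~\eqref{eq:constraint} whenever a solution
exists. This is all that the proofs need, so our results cover that case too.
\end{remark}

\section{Theoretical Results}

\subsection{Main theorem}

The remaining hypothesis is that the labels are noisy.

\begin{assumption}[Noise]\label{assu:noise}
For some $\sigma>0$, we have $E[\{y-f^*_\rho(x)\}^2\mid x]\ge\sigma^2$ for $\mu$-a.e.\ $x$.
\end{assumption}

\begin{theorem}[Li, Zhang and Lin~\cite{li}]\label{thm:main}
Let Assumptions~\ref{assu:edr}, \ref{assu:emb} and~\ref{assu:noise} hold, and let $\ep>0$
and $\delta\in(0,1)$. For every sufficiently large $n$, with probability at least
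$1-\delta$ over $X$,
\[
  E\bigl(\norm{\finter-f^*_\rho}_{L^2}^2\mid X\bigr)\ge\sigma^2n^{-\ep}.
\]
\end{theorem}

\begin{remark}
This is~\cite[Theorem 3.1]{li}, with its absolute constant taken to be $1$.
As in~\cite{yang}, the H\"older continuity assumed there is not needed.
\end{remark}

\subsection{Discussion}

The proof in~\cite{li} bounds the variance of $\finter$ below by that of ridge regression
with a parameter slightly larger than $n^{-\beta}$. It then approximates the latter by a
population quantity in two steps. This takes a resolvent perturbation bound, a Bernstein
inequality for operators, a scalar concentration inequality with a covering argument, and
estimates of the effective dimension. Yang's proof~\cite{yang}, the simplest earlier one
that we know, avoids the covering argument. It keeps the ridge comparison, the two
approximation steps and the operator-norm concentration. None of these steps occurs below.
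The longer route does give information that we do not seek here, notably the exact order of
the variance of ridge regression.

Our ingredients have clear precedents. The reduction to the variance is standard and is
also the first step in~\cite{li,yang}. Bounding the norm of an interpolant by that of an
explicit competitor, and then applying a Gagliardo--Nirenberg inequality, is the strategy
of Rakhlin and Zhai~\cite{rakhlin}; see also~\cite{buchholz,haas}. Their argument rests on
the Euclidean separation of the inputs, which a general kernel need not reflect.
In its place we use the distance from one feature vector to the span of the others, a
familiar quantity in random matrix theory~\cite{tao}. Holzm\"uller~\cite{holzmuller} used
it for ridgeless regression with $p\ge n$ features, and the trace computation in
Lemma~\ref{lem:prob} is the one behind his lower bound $\sigma^2n/(p+1-n)$ on the expected
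risk. That bound vanishes as $p\to\infty$. Cheng et al.~\cite{cheng} applied such distances
to a truncated Mercer expansion in order to bound the least eigenvalue of a kernel matrix.
What we add is the observation that these ideas, applied to each cardinal function
separately, are enough for Theorem~\ref{thm:main}.

\subsection{Proof sketch}

The error is at least $\sigma^2\sum_i\norm{u_i}_{L^2}^2$, so we want a typical
$\norm{u_i}_{L^2}^2$ to be not much smaller than $1/n$. Let $N$ be a large multiple of $n$
and $\Phi=(e_1,\dots,e_N)^\top$. The vector $\Phi(x_i)$ is isotropic in $\R^N$, and the
other $n-1$ vectors $\Phi(x_l)$ span few dimensions. Hence its squared distance $D_i$ from
their span is, on average, of order $N$. The normal direction gives a solution
of~\eqref{eq:constraint} in $\spn\{e_1,\dots,e_N\}$, and minimality yields
$\norm{u_i}_{\caH}^2\le1/(\lambda_ND_i)$, which is of order $n^{\beta-1}$.
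On the other hand, the embedding gives
\[
  1=u_i(x_i)^2\le M_\alpha^2\norm{u_i}_{L^2}^{2(1-\alpha)}\norm{u_i}_{\caH}^{2\alpha}.
\]
So $\norm{u_i}_{L^2}^2$ is at least of order $n^{-\alpha(\beta-1)/(1-\alpha)}$, and the
exponent tends to $-1$ as $\alpha\downarrow1/\beta$.

\section{Application to neural tangent kernels}

On the sphere the argument also runs at the endpoint $\alpha=1/\beta$, and the factor
$n^{-\ep}$ disappears. This is proved in Appendix~\ref{sec:aux} and plays no part in the
proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sphere}
Let $\mu$ be uniform on $\caX=\mathbb S^{d-1}$, let $k$ be a dot-product kernel, and let
Assumptions~\ref{assu:edr} and~\ref{assu:noise} hold. There are $c,C>0$, depending only on
$\beta,c_1,c_2$, such that for all $\delta\in(0,1)$ and $n\ge C\delta^{-2}$, with
probability at least $1-\delta$,
\[
  E\bigl(\norm{\finter-f^*_\rho}_{L^2}^2\mid X\bigr)\ge c\,\delta\,\sigma^2 .
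\]
\end{proposition}

The proposition applies to the neural tangent kernel of the two-layer ReLU network studied
in~\cite[Section 4]{li}, for which $\beta=d/(d-1)$~\cite{bietti}. For dot-product kernels
with a Sobolev RKHS, a constant lower bound on the error averaged over $X$ was proved
earlier, by a different method, in~\cite{haas}.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{More preliminaries}

Fix $\alpha\in(1/\beta,1)$ and an integer $N\ge1$, both to be chosen later, and put
\[
  M=M_\alpha<\infty,\qquad B=M^2\lambda_N^{-\alpha},\qquad
  \Phi(x)=(e_1(x),\dots,e_N(x))^\top .
\]
At every $x$ satisfying~\eqref{eq:emb}, and so almost surely at all the sample points,
\begin{equation}\label{eq:point}
  \abs{\Phi(x)}^2\le B,\qquad
  f(x)^2\le M^2\norm{f}_{L^2}^{2(1-\alpha)}\norm{f}_{\caH}^{2\alpha}
  \quad\text{for all }f\in\caH .
\end{equation}
The first bound holds because $\lambda_j\ge\lambda_N$ for $j\le N$. For the second, expand
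$f$ as in~\eqref{eq:mercer} and apply the Cauchy--Schwarz and H\"older inequalities:
\[
  f(x)^2\le M^2\sum_j a_j^2\lambda_j^{-\alpha}
  \le M^2\Bigl(\sum_j a_j^2\Bigr)^{1-\alpha}\Bigl(\sum_j a_j^2/\lambda_j\Bigr)^{\alpha}.
\]
Let $P_i$ be the orthogonal projection of $\R^N$ onto $\spn\{\Phi(x_l):l\ne i\}$, and set
\[
  r_i=\Phi(x_i)-P_i\Phi(x_i),\qquad
  D_i=\abs{r_i}^2=\abs{\Phi(x_i)}^2-\abs{P_i\Phi(x_i)}^2,\qquad
  \bar D=\frac1n\sum_{i=1}^nD_i .
\]

\subsection{The variance term}

Given $X$, the labels are independent with variances at least $\sigma^2$.
By~\eqref{eq:cardinal}, the conditional mean squared error at a point $x$ is therefore at
least $\var\{\finter(x)\mid X\}\ge\sigma^2\sum_iu_i(x)^2$. Integrating over $x$ gives
\begin{equation}\label{eq:var}
  E\bigl(\norm{\finter-f^*_\rho}_{L^2}^2\mid X\bigr)\ge\sigma^2V,\qquad
  V=\sum_{i=1}^n\norm{u_i}_{L^2}^2 .
\end{equation}

\subsection{The cardinal functions}

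\begin{lemma}\label{lem:det}
Almost surely, $V\ge(n/B)\,(\bar D/B)^{1/(1-\alpha)}$.
\end{lemma}

\begin{proof}
Suppose that $D_i>0$. We have $r_i^\top\Phi(x_i)=D_i$ and $r_i^\top\Phi(x_l)=0$ for
$l\ne i$, so the function $g=r_i^\top\Phi/D_i$ satisfies~\eqref{eq:constraint}.
By the minimality of $u_i$ and~\eqref{eq:mercer},
\[
  \norm{u_i}_{\caH}^2\le\norm{g}_{\caH}^2
  \le\frac{\abs{r_i}^2}{\lambda_ND_i^2}=\frac1{\lambda_ND_i}.
\]
Now~\eqref{eq:point} with $f=u_i$ and $x=x_i$ gives
$1\le BD_i^{-\alpha}\norm{u_i}_{L^2}^{2(1-\alpha)}$.
Multiplying by $D_i/B$ and using $D_i\le\abs{\Phi(x_i)}^2\le B$, we get
\[
  D_i/B\le\bigl(D_i\norm{u_i}_{L^2}^2\bigr)^{1-\alpha}
  \le\bigl(B\norm{u_i}_{L^2}^2\bigr)^{1-\alpha}.
\]
This is trivially true when $D_i=0$ as well. Averaging over $i$, the concavity of
$t\mapsto t^{1-\alpha}$ yields $\bar D/B\le(BV/n)^{1-\alpha}$.
\end{proof}

\subsection{The leave-one-out distances}

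\begin{lemma}\label{lem:prob}
$\Pr(\bar D<N/2)\le 2n/N+2\{B/(nN)\}^{1/2}$.
\end{lemma}

\begin{proof}
Orthonormality of the $e_j$ means that $E\{\Phi(x_i)\Phi(x_i)^\top\}=I_N$.
As $P_i$ is independent of $x_i$ and has rank less than $n$, it follows that
$E\abs{P_i\Phi(x_i)}^2=E(\tr P_i)\le n$.
The variables $\abs{\Phi(x_i)}^2$ are i.i.d.\ with mean $N$ and values in $[0,B]$, so their
variance is at most $BN$. Hence
\[
  E\abs{\bar D-N}
  \le\frac1n\sum_{i=1}^nE\abs{P_i\Phi(x_i)}^2
    +E\Bigl\lvert\frac1n\sum_{i=1}^n\abs{\Phi(x_i)}^2-N\Bigr\rvert
  \le n+(BN/n)^{1/2},
\]
and Markov's inequality gives the claim.
\end{proof}

\subsection{Final proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $N=\lceil4n/\delta\rceil\le5n/\delta$, and let
$A=B/N\le M^2c_1^{-\alpha}N^{\alpha\beta-1}$.
By Lemmas~\ref{lem:det} and~\ref{lem:prob},
\begin{equation}\label{eq:final}
  V\ge\frac{\delta}{5A}\,(2A)^{-1/(1-\alpha)}
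  \qquad\text{with probability at least }1-\frac\delta2-2\Bigl(\frac An\Bigr)^{1/2}.
\end{equation}
Choose $\alpha$, independently of $n$, so close to $1/\beta$ that
\[
  \theta=(\alpha\beta-1)\Bigl(1+\frac1{1-\alpha}\Bigr)<\min(\ep,1).
\]
Then $A=O(n^{\alpha\beta-1})$, so $A/n\to0$ and the lower bound in~\eqref{eq:final} is
$\Omega(n^{-\theta})$. For all large $n$ we thus have $V\ge n^{-\ep}$ with probability at
least $1-\delta$, and~\eqref{eq:var} completes the proof.
\end{proof}

\section{Auxiliary results on the sphere}\label{sec:aux}

\begin{lemma}\label{lem:endpoint}
In the setting of Proposition~\ref{prop:sphere}, there is a constant $M$, depending only on
$\beta,c_1,c_2$, such that~\eqref{eq:point} holds for all $x$ and $N$ with $\alpha=1/\beta$
and $B=M^2\lambda_N^{-1/\beta}$.
\end{lemma}

\begin{proof}
Here $C$ depends only on $\beta,c_1,c_2$ and may change from line to line. Let $m\ge1$.
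Since $T$ commutes with rotations, the space $\spn\{e_j:\lambda_j\ge\lambda_m\}$ is
rotation invariant. The sum of the squares of an orthonormal basis of this space does not
depend on the basis. It is therefore constant on the sphere, and integration shows that it
equals the dimension. By Assumption~\ref{assu:edr}, the dimension is at most
$(c_2/c_1)^{1/\beta}m$. Consequently
\[
  \sum_{j\le m}e_j(x)^2\le Cm,\qquad
  \sum_{j>m}\lambda_je_j(x)^2
  \le\sum_{s\ge0}\lambda_{2^sm}\sum_{j\le2^{s+1}m}e_j(x)^2\le Cm^{1-\beta}.
\]
Taking $m=N$ gives $\abs{\Phi(x)}^2\le C\lambda_N^{-1/\beta}$.
Next, split the expansion of a nonzero $f\in\caH$ at $m$. The Cauchy--Schwarz inequality
gives
\[
  f(x)^2\le C\bigl(m\norm{f}_{L^2}^2+m^{1-\beta}\norm{f}_{\caH}^2\bigr).
\]
Let $t=(\lambda_1\norm{f}_{\caH}^2/\norm{f}_{L^2}^2)^{1/\beta}\ge1$ and take
$m=\lceil t\rceil\le2t$. Then $f(x)^2\le Ct\norm{f}_{L^2}^2$, which is the second bound
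in~\eqref{eq:point}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
Lemmas~\ref{lem:det} and~\ref{lem:prob} use the embedding only through~\eqref{eq:point}.
By Lemma~\ref{lem:endpoint}, the bound~\eqref{eq:final} therefore holds with
$\alpha=1/\beta$ and $A\le A_0=M^2c_1^{-1/\beta}$. For $n\ge16A_0\delta^{-2}$ it gives
$V\ge c\delta$ with probability at least $1-\delta$, and~\eqref{eq:var} applies.
\end{proof}

\end{document}
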